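# The Approximation Curve of Disjoint Catalog Segmentation with Bounded Catalog Size under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract** We study disjoint catalog segmentation when any number of catalogs may be used and each holds at most $r$ items, for a constant $r$. If an optimal solution serves a fraction $c$ of the demand, linear programming and correlated rounding serve a fraction $\rho(c)=c/(2-c)$. Assuming the Unique Games Conjecture, we prove that this is optimal at every $c\in(0,1)$: for each $\delta>0$ and all large constants $r$, serving $\rho(c)+\delta$ is NP-hard. The same curve holds for partitioning a graph into parts of bounded size. If each item may appear in $b$ catalogs, then under the same conjecture the best ratio attainable for all constant $r$ is $1-(1+1/b)^{-b}$.

**Keywords** disjoint catalog segmentation; approximation algorithm; hardness of approximation; graph partitioning

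## 1 Introduction

A seller has a set $X$ of items and a set $Y$ of customers, and customer $y$ wants the items in $S_y\subseteq X$. The catalog segmentation problem asks for catalogs $C_1,C_2,\dots$ of at most $r$ items each that maximize $\sum_y\max_j|S_y\cap C_j|$. Kleinberg, Papadimitriou and Raghavan [1] introduced it and observed the ratio $1/2$ for two catalogs. Dodis, Guruswami and Khanna [2] did better for two disjoint catalogs that split $X$ evenly. Zhou and Zhang [3] treated uneven splits and reported ratios above $1/2$ for moderate imbalance. Saket [4] excluded a PTAS for two general catalogs, unless NP has randomized subexponential algorithms.

This paper concerns the disjoint problem with many catalogs of bounded size. Its graph analogue is to cut as few edges as possible so that all parts have at most $r$ vertices. For that problem Lee [5] gave an $O(\log r)$-approximation. Gupta et al. [6] gave a 2-approximation for constant $r$ and proved APX-hardness.

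We determine how much of the demand can be served efficiently as a function of the optimum. Given an instance in which a fraction $c$ can be served, one can serve
$$\rho(c)=\frac{c}{2-c}$$
(Theorem 2). Our main result, Theorem 10, shows for **every** $c\in(0,1)$ that serving $\rho(c)+\delta$ is NP-hard once the constant $r$ is large. This remains true if the output catalogs may be larger by a prescribed constant factor. We know of no earlier matching bound at any fixed $c$. Theorem 13 gives the optimal ratio $\alpha_b=1-(1+1/b)^{-b}$ when each item may be used $b$ times.

All our hardness results assume Khot's Unique Games Conjecture (UGC) [7], of which OpenAI has recently announced a proof [8]. They do not determine the best ratio for two large catalogs.

The algorithm adapts Kleinberg–Tardos rounding [9] in the manner of [6]; our contribution is the hardness. That rounding is optimal under the UGC for uniform metric labeling [10], but there a label may be used on a constant fraction of the graph. Lemma 4 is the priority-rule argument known from reduced-form auctions [11] and correlated sampling [12]. Section 7 builds on Feige's partition systems [13].

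## 2 The disjoint catalog segmentation problem

Let $G=(X,Y,E)$ be the bipartite graph in which $y$ is joined to $S_y$. For constants $r$ and $b$, problem $(P_b)$ is
$$\begin{aligned}\max\quad&\sum_{y\in Y}\max_j|S_y\cap C_j|\\ \text{s.t.}\quad&|C_j|\le r\ \text{ for all }j,\qquad\text{each item lies in at most }b\text{ catalogs}.\end{aligned}$$
The number of catalogs is free, and the *fraction served* is the objective divided by $|E|$. The disjoint problem is $(P_1)$. It amounts to partitioning $X\cup Y$ into groups with at most $r$ items each, so as to maximize the number of edges inside groups.

Let $C$ range over the subsets of $X$ of size at most $r$, including the empty set. Problem $(P_b)$ has the relaxation (LP):
$$\begin{aligned}\max\quad&\sum_{y,C}|S_y\cap C|\,\xi_{y,C}\\ \text{s.t.}\quad&\sum_{C\ni x}\xi_C\le b\ \ (x\in X),\qquad\sum_C\xi_{y,C}=1\ \ (y\in Y),\qquad 0\le\xi_{y,C}\le\xi_C\le1.\end{aligned}$$
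It has polynomial size because $r$ is constant.

## 3 Algorithm

**Step 1.** Solve (LP).

**Step 2.** Draw $C$ with probability proportional to $\xi_C$, and draw $\theta$ uniformly from $[0,\xi_C)$. The draw *touches* the items of $C$ and the customers $y$ with $\xi_{y,C}>\theta$.

**Step 3.** Form a catalog from the items of $C$ that were previously touched fewer than $b$ times. Give it to the customers who are touched for the first time.

**Step 4.** Repeat Steps 2 and 3 until every customer has a catalog.

**Remark 1.** Merging catalogs never lowers the objective. For $b=1$ we can therefore finish with at most $2|X|/r+1$ catalogs. We do not claim the guarantee below for an exactly prescribed number of catalogs.

## 4 Analysis of the algorithm

**Lemma 1.** *Let $xy\in E$ and $z=\sum_{C\ni x}\xi_{y,C}$. The catalog of $y$ contains $x$ with probability at least*
$$z\left[1-\left(\frac{b-z}{b-z+1}\right)^b\right].$$

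**Proof.** Up to a common normalization, the draws touching $y$ have measure 1, and those touching both $x$ and $y$ have measure $z$. The draws touching $x$ but not $y$ have measure $s\le b-z$. We need the first draw touching $y$ to touch $x$, and fewer than $b$ earlier draws to touch $x$. This has probability $z[1-(s/(s+1))^b]$. □

**Theorem 2.** *For fixed $r$ and $b$, problem $(P_b)$ has a deterministic polynomial-time $\alpha_b$-approximation. If $b=1$ and a fraction $c$ can be served, the algorithm serves at least $\rho(c)$.*

**Proof.** The value of (LP) is the sum of $z$ over all edges. The bound of Lemma 1 is at least $\alpha_bz$. For $b=1$ it equals $\rho(z)$, which is increasing and convex, so Jensen's inequality applies.

To derandomize, use conditional expectations. They have the same closed form, with the remaining supply of $x$ as the exponent. There are polynomially many distinct draws. Among those that reach a new customer or use some remaining supply, one does not decrease the conditional expectation. At most $b|X|+|Y|$ such draws are needed. □

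**Remark 2.** For a general graph, treat every vertex as an item, require $\sum_{C\ni x}\xi_C=1$, and maximize the fractional number of edges inside the sets $C$. Assigning each vertex to the first drawn set containing it keeps $xx'$ with probability $\rho(\sum_{C\ni x,x'}\xi_C)$. So $\rho(c)$ is attainable for graphs too.

## 5 An inequality for selection rules

In Sections 5 and 6, fix $c\in(0,1)$ and put
$$\varepsilon=1-c,\qquad\rho=\frac{c}{1+\varepsilon},\qquad\ell=\lceil1/\varepsilon\rceil.$$
Then $c^2<\rho$ and $\varepsilon(\ell-1)\le1$. The notation $O(\delta)$ hides absolute constants.

We use the Loomis–Whitney inequality in the form of [14]. In a product of $g\ge2$ probability spaces, if each event $E_i$ does not depend on coordinate $i$, then
$$\Pr[E_1\cap\dots\cap E_g]\le\prod_i\Pr[E_i]^{1/(g-1)}.\tag{1}$$

**Lemma 3.** *Let $X_t\in\{0,1,\varepsilon,\varepsilon^2,\dots\}$ vanish outside $\ell$ consecutive indices. Then $c\sum_tX_tX_{t+1}\le\rho\sum_tX_t^2$.*

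**Proof.** Nonzero neighbours $x\ge x'$ satisfy $x'=x$ or $x'\le\varepsilon x$. Hence $(x-x')(\varepsilon x-x')\ge0$, that is,
$$(1+\varepsilon)xx'\le\varepsilon x^2+x'^2.$$
Sum over the at most $\ell-1$ such pairs, and let $X_s$ be a largest term. The terms $\varepsilon x^2$ total at most $X_s^2$. Charging each pair to its endpoint farther from $s$ shows that the terms $x'^2$ total at most $\sum_{t\ne s}X_t^2$. □

**Lemma 4.** *Let $I$ contain each element of a finite set $M$ independently with probability $c$. Let $O$ be a nonempty finite set disjoint from $M$. Let $V$ be the distribution of some choice, depending on $I$, of an element of $I\cup O$. Then $V$ is a convex combination of probability vectors $\tilde V$ whose entries on $O$ lie in $\{0,1,\varepsilon,\varepsilon^2,\dots\}$ and which satisfy*
$$\sum_{i\in M}\tilde V_i^2+\rho\sum_{o\in O}\tilde V_o^2=\rho.\tag{2}$$

**Proof.** Any linear function of $V$ is maximized by ordering $M\cup O$ by coefficient and choosing the first available element. So $V$ lies in the convex hull of these priority rules. If $j$ elements precede the first element of $O$, they receive $c,c\varepsilon,\dots,c\varepsilon^{j-1}$, and that element receives $\varepsilon^j$. The left side of (2) is then $\rho(1-\varepsilon^{2j})+\rho\varepsilon^{2j}$. □

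Let $\Gamma$ be a finite set of *slots* and $\Xi$ a finite set of *names*. A *rule* is a map $H:\Xi^\Gamma\to\Gamma$. Write $w(H)$ for the distribution of $H(x)$ for uniform $x$.

Let $D$ contain each slot independently with probability $\varepsilon$, and obtain $x'$ from $x$ by redrawing the names in $D$. Slots outside $D$ are *kept*. Define
$$A(H,H')=\Pr[H(x)=H'(x')\in\Gamma\setminus D].$$

**Theorem 5.** *For all $N\ge1$ and $\delta\in(0,1)$ there is $\beta=\beta(c,N,\delta)>0$ with the following property. If rules $H_0,\dots,H_N$ satisfy $\langle w(H_s),w(H_t)\rangle<\beta^4$ whenever $t-s\ge\ell$, then*
$$\sum_{t<N}A(H_t,H_{t+1})\le(N+1)(\rho+O(\delta)).$$

It is essential that $\beta$ does not depend on $\Gamma$ or $\Xi$.

**Proof.** *Constants.* For $\gamma\in(0,1]$ put
$$\Lambda=\frac{N+1}{c\gamma},\qquad g=\lceil2\Lambda^2/\delta\rceil,\qquad\gamma'=\min\{\gamma/2,(\delta^3/2)^g\}.$$
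Iterating $\gamma\mapsto\gamma'$ from $\gamma=1$, take $\lceil1/\delta\rceil$ disjoint intervals $[\gamma',\gamma)$. Choose $\beta$ so that $\beta\le1/g$ and $c^2(1+2\beta\Lambda)^2\le\rho$ for all of them. Then $\beta\Lambda^2\le\delta/2$ and $\beta\Lambda\le1/4$.

*Part 1: classifying the outputs.* Call slot $a$ *heavy* if $w_a(H_t)\ge\beta$ for some $t$, and *light* otherwise. There are at most $(N+1)/\beta$ heavy slots. For a light slot $a$ put
$$\mu(a,\omega)=\sum_t\Pr[H_t(x)=a\mid x_a=\omega].$$
We have $\sum_a\mathbb E_\omega\,\mu(a,\omega)\le N+1$. So for one of our intervals, the pairs with $\mu\in[\gamma',\gamma)$ contribute at most $\delta(N+1)$ to this sum. Fix that interval.

Replace an output $H_t(x)=a$ by a failure symbol in two cases:

- $a$ is heavy and $w_a(H_t)<\beta^2$;
- $a$ is light and $\mu(a,x_a)\in[\gamma',\gamma)$.

For each $t$ the first case has probability at most $(N+1)\beta\le\delta$. Thus the sum to be bounded falls by $O(\delta)(N+1)$. By the hypothesis, each heavy slot is now output only within $\ell$ consecutive times.

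For light $a$, call $\omega$ *active* if $\mu(a,\omega)\ge\gamma$. Heavy slots have no active names. Let $\sigma_a$ be the fraction of active names in slot $a$. Markov's inequality gives
$$\sigma_a/c\le\beta\Lambda,\qquad\sum_a\sigma_a/c\le\Lambda.$$

*Part 2: another way to sample $(x,x')$.* Mark each slot $a$ independently with probability $\sigma_a/c$, and give each marked slot a uniform active name. Let $M$ denote the marked slots with their names. Let $y$ give every slot a uniform inactive name. Obtain $y'$ by retaining $y_a$ with probability
$$c_a=\frac{c(1-\sigma_a)}{1-(1+\varepsilon)\sigma_a}\le c(1+2\beta\Lambda)\le\sqrt\rho$$
and redrawing it among the inactive names otherwise.

Let $I,I'$ be independent subsets of $M$ as in Lemma 4. The vector $x$ uses the active names on $I$ and $y$ elsewhere; $x'$ is built likewise from $I'$ and $y'$. Declare $a$ kept if $a\in I\cap I'$, or if $a\notin I\cup I'$ and $y_a$ was retained.

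Compare this with the original experiment in one slot, writing $\sigma=\sigma_a$.

| Outcome | Original | New |
|---|---|---|
| kept, active | $c\sigma$ | $c\sigma$ |
| kept, inactive | $c(1-\sigma)$ | $c(1-\sigma)$ |
| not kept, two active names | $\varepsilon\sigma^2$ | $0$ |
| not kept, one active name | $2\varepsilon\sigma(1-\sigma)$ | $2\varepsilon\sigma$ |
| not kept, no active name | $\varepsilon(1-\sigma)^2$ | $\varepsilon(1-2\sigma)$ |

Given the outcome, the names have the same law in both experiments. So the total variation distance is at most $2\sum_a\sigma_a^2\le\delta$.

Define functions of $(M,y)$ by
$$p^+_{t,a}=\Pr_I[H_t(x)=a,\ a\in I],\qquad p_{t,a}=\Pr_I[H_t(x)=a,\ a\notin I].$$
Also define the positive semidefinite form
$$B_a(p,p')=c_a\,\mathbb E[p(M,y)p'(M,y')\mid y_a\text{ retained}].$$
Since $I$ and $I'$ are independent given $M$,
$$A(H_t,H_{t+1})\le\tfrac12\mathbb E\sum_a\big[(p^+_{t,a})^2+(p^+_{t+1,a})^2\big]+\sum_aB_a(p_{t,a},p_{t+1,a})+\delta.\tag{3}$$

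*Part 3: light slots.* Fix $t$ and a light slot $a$. Write $p=p_{t,a}$ and $\bar p(M,y_a)=\mathbb E[p\mid M,y_a]$. Classify the pair $(M,y_a)$ as follows.

- It is *spread* if $\bar p\le\delta$.
- It is *anchored* if $\bar p>\delta$ and $\bar p(M-a',y_a)\le\delta^2$ for some $a'\in M$. Fix one such $a'$ as its anchor.
- Otherwise it is *bad*.

Let $p^{\rm sp}$ equal $p$ on spread pairs. Let $p^{\rm an}$ equal $\Pr_I[H_t(x)=a,\ a\notin I,\ a'\in I]$ on anchored pairs. Both are zero elsewhere. We claim that
$$\sum_{a\text{ light}}\mathbb E\big[p_{t,a}-p^{\rm sp}_{t,a}-p^{\rm an}_{t,a}\big]\le3\delta.\tag{4}$$

On an anchored pair the conditional mean of the remainder is $\varepsilon\bar p(M-a',y_a)\le\delta\bar p$. These pairs therefore contribute at most $\delta$.

For the bad pairs, split the slots greedily into $g$ classes, each with total marking probability at most $\Lambda/g+\beta\Lambda\le2\Lambda/g\le1/2$. The probability that some class has two marks is at most $2\Lambda^2/g\le\delta$. Since $\sum_ap_{t,a}\le1$, this event contributes at most $\delta$ to (4).

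Outside that event, a bad pair has $\bar p(M^{-i},y_a)>\delta^2$ for every class $i$, where $M^{-i}$ is $M$ with class $i$ emptied. Fix $y_a$ and put $\nu=\mathbb E_M\bar p(M,y_a)$. By Part 1, $\nu<\gamma'$. Each class is empty with probability at least $1/2$, so
$$\Pr[\bar p(M^{-i},y_a)>\delta^2]\le2\nu/\delta^2.$$
By (1) and the choice of $\gamma'$, all $g$ events hold with probability at most $(2\nu/\delta^2)^{g/(g-1)}\le\delta\nu$. Since $\sum_a\mathbb E_{y_a}\nu\le1$, this proves (4).

Given $(M,y_a)$, the noise on the other coordinates of $y$ has all nontrivial eigenvalues at most $\sqrt\rho$. Therefore
$$B_a(p^{\rm sp},p^{\rm sp})\le\rho\,\mathbb E(p^{\rm sp})^2+\delta\,\mathbb Ep.$$
Also $B_a(p^{\rm sp},p^{\rm an})=0$, because the noise in $B_a$ preserves $(M,y_a)$. With (4) and $0\le p\le1$, this gives
$$\sum_{a\text{ light}}B_a(p_{t,a},p_{t,a})\le\mathbb E\sum_{a\text{ light}}\big[(p^{\rm an}_{t,a})^2+\rho(p^{\rm sp}_{t,a})^2\big]+7\delta.\tag{5}$$

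*Part 4: rounding.* Fix $(t,M,y)$. Let $O$ consist of a symbol $o(a)$ for each slot and one dummy symbol. Given $I$, put $a=H_t(x)$ and choose:

- $a$, if $a\in I$;
- $o(a)$, if $a\notin I$ and $a$ is heavy or its pair is spread;
- the anchor of $a$, if $a\notin I$, its pair is anchored and the anchor lies in $I$;
- the dummy symbol, in all other cases.

Let $V_t(M,y)$ be the distribution of this choice. Let $\tilde V_t(M,y)$ be a random vector from Lemma 4 with mean $V_t(M,y)$.

For light slots, bound $B_a(p_{t,a},p_{t+1,a})$ by the average of the two diagonal terms and apply (5). Merging nonnegative entries only increases a sum of squares. By Jensen's inequality, the $p^+$ terms and the light terms of (3), summed over $t<N$, are at most
$$\sum_{t=0}^N\mathbb E\Big[\sum_{i\in M}\tilde V_{t,i}^2+\rho\sum_{a\text{ light}}\tilde V_{t,o(a)}^2\Big]+7\delta(N+1).\tag{6}$$

Now let $a$ be heavy, so that $c_a=c$. Take a stationary Markov chain $y^0,\dots,y^N$ for the noise in $B_a$. Put $X_t=\tilde V_{t,o(a)}(M,y^t)$, rounding independently for different $t$. By Part 1, Lemma 3 applies to every outcome. Hence
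$$\sum_{t<N}B_a(p_{t,a},p_{t+1,a})=c\,\mathbb E\sum_{t<N}X_tX_{t+1}\le\rho\sum_{t=0}^N\mathbb E\,\tilde V_{t,o(a)}^2.$$
Add these inequalities to (6) and apply (2). □

## 6 The optimality of $\rho(c)$

We use the UGC in the following form, which is equivalent to the original by [15] and is the form stated in [8]. For every $\eta>0$ there is a group $\Gamma=\mathbb F_2^n$ for which the following is NP-hard. Given an unweighted bipartite system of constraints $\lambda(v_e)=\lambda(u_e)+\tau_e$ over $\Gamma$, distinguish value at least $1-\eta$ from value at most $\eta$. Write $R=|\Gamma|$.

**Lemma 6.** *Assume the UGC. For every $\eta>0$ there are $\Gamma$ and $\Delta$ for which the following cases are NP-hard to distinguish. The input is a directed multigraph on a set $U$, with all in-degrees and out-degrees $\Delta$, and a shift $s(e)\in\Gamma$ on each arc $e=(v,v')$.*

*YES: some $\lambda:U\to\Gamma$ satisfies $\lambda(v')=\lambda(v)+s(e)$ on at least a fraction $1-\eta$ of the arcs.*

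*NO: for all nonnegative vectors $f_v,f'_v$ on $\Gamma$ with sums at most 1,*
$$\mathbb E_{e=(v,v')}\sum_af_v(a)f'_{v'}(a+s(e))\le\eta.\tag{7}$$

**Proof.** This is the usual expander replacement. Start with error $\eta/2$, and let $U$ be the set of constraints. On the constraints at each variable, put a regular expander with normalized second singular value at most $\eta/4$. Such multigraphs can be constructed in every size, with a degree depending only on $\eta$ [16].

For each left-expander step $e\to e'$ followed by a right-expander step $e'\to e''$, create an arc from $e$ to $e''$ with shift $\tau_{e'}+\tau_{e''}$. Labeling $e$ by $\lambda(u_e)$ satisfies this arc whenever $e'$ and $e''$ are satisfied.

For (7), condition on $e'$. Replace the two expander averages, of $f_e$ and of $f'_{e''}(\cdot+\tau_{e''})$, by full averages at $u_{e'}$ and $v_{e'}$. This changes the expression by at most $\eta/2$. The result is the value of a random partial labeling, which is at most $\eta/2$. □

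Suppose now that $\varepsilon=m'/m$ is rational, and let $k,q$ be large constants. We define a Markov chain.

- A *window* is a directed walk $v_1,\dots,v_\ell$, including its arcs, together with a clock $\varphi\in\mathbb Z_m$.
- A *base point* $u$ consists of $k$ windows and a bit called its side.
- The names are $\Omega=\mathbb Z_m^k\times[q]$.
- A *state* is a pair $(u,z)$ with $z\in\Omega^\Gamma$.

A *move* picks a uniform $j\in[k]$ and a uniform arc $e$ leaving the last vertex of window $j$. It appends $e$, drops the first vertex, advances that clock from $\varphi$ to $\varphi+m'$, and flips the side. Put
$$J=\{\omega:\omega_j\in\{\varphi,\dots,\varphi+m'-1\}\},\qquad D=\{a:z_a\in J\}.$$
The names in $D$ are redrawn independently and uniformly from $J$. Finally, each slot $a$ is renamed $a+s(e)$. When comparing states along moves, we identify slots through this renaming.

The set $J$ has density $\varepsilon$. For each $j$, the move preserves the uniform distribution on states. The *weight* of a partition of the states is the probability that a move from a uniform state stays in its group. Put
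$$r_0=(m\Delta^{\ell-1})^k|\Omega|^{R-1}.$$

**Lemma 7.** *In the YES case there is a partition of weight at least $c(1-\eta)$ in which each group has exactly $r_0$ states on each side.*

**Proof.** Let $a^*$ be the sum of $\lambda(v_\ell)$ over the $k$ windows, and let $\omega=z_{a^*}$. In window $j$, with clock $\varphi$, define the age
$$i=\big\lfloor((\varphi-1-\omega_j)\bmod m)/m'\big\rfloor\in\{0,\dots,\ell-1\}$$
and record the vertex $v_{\ell-i}$. Group the states by $\omega$ and the $k$ recorded vertices.

Given the group and the side, each window has $m$ possible clocks and then $\Delta^{\ell-1}$ possible walks. The other $R-1$ names are free. This gives $r_0$ states.

With probability at least $c(1-\eta)$, the new arc is satisfied and $\omega\notin J$. The selected name is then still $\omega$. Its age in window $j$ grows by one, so the recorded vertices are unchanged. □

For a family of rules $h_u:\Omega^\Gamma\to\Gamma$, one for each base point, put
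$$\operatorname{agr}(h)=\Pr[h_u(z)=h_{u'}(z')\notin D],$$
where $(u,z)\to(u',z')$ is a move from a uniform state.

**Lemma 8.** *Fix $K_1$, $\delta>0$ and all constants except $q$. If $q$ is large enough, then for every partition into groups of size at most $K_1r_0$ there is a family $h$ such that the partition has weight at most $\operatorname{agr}(h)+\delta$.*

**Proof.** Let $d_a(u,z)$ be the probability of staying in the same group when only $z_a$ is redrawn uniformly from $\Omega$. Fix a small $\zeta>0$. Among $\theta=\zeta,\zeta^2,\dots,\zeta^{\lceil1/\zeta\rceil}$, choose one such that at most a fraction $R\zeta$ of the states have some $d_a\in[\zeta\theta,\theta)$.

Call $a$ *thin* at a state if $d_a<\theta$. Let $h_u(z)$ be the thin slot with the least name in a fixed order of $\Omega$. Choose arbitrarily if there is a tie or no thin slot.

Ties have probability at most $R^2/|\Omega|$. For fixed $u$, a group occupies a subset of $\Omega^\Gamma$ of density $\mu\le\mu_0=K_1\Delta^{(\ell-1)k}/q$. Its points without a thin slot form a set whose projection along each coordinate has density at most $\mu/\theta$. By (1), this set has density at most $(\mu/\theta)^{R/(R-1)}$. Summing over groups, the states without a thin slot have probability at most $\theta^{-2}\mu_0^{1/(R-1)}$.

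Now fix $u,u'$ and $D$. Consider first the law in which $z$ is uniform and $z'$ is redrawn from all of $\Omega$ on $D$. Write $d_a,d'_a$ for the values at the two states.

- If $a\in D$, the event "same group and $d_a<\theta$" has probability at most $\theta$. To see this, fix everything except $z_a$.
- If $a\notin D$, the event "same group, $d_a<\zeta\theta$ and $d'_a\ge\theta$" has probability at most $\zeta$. To see this, fix everything except the common name in slot $a$. At most $1/\theta$ groups have $d'_a\ge\theta$, and each contributes less than $\zeta\theta$.

The same bounds hold with the two states exchanged. Given the base move, the true probability of $(D,z,z')$ is at most $\varepsilon^{-R}$ times the probability of $(z,z')$ under this law. So these events have total probability at most $2R\zeta(2/\varepsilon)^R$.

Outside all the exceptions listed, two ends of a move in the same group have the same nonempty set of thin slots, and this set avoids $D$. They then select the same kept slot. Choose $\zeta$ small and then $q$ large. □

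**Lemma 9.** *Let $\delta\in(0,1)$. Suppose $\eta$ is small in terms of $c,\delta$, and $k$ is large in terms of $c,\delta,R$. In the NO case, $\operatorname{agr}(h)\le\rho+O(\delta)$ for every $q$ and every family $h$.*

**Proof.** Put $N=\lceil1/\delta\rceil$, take $\beta$ from Theorem 5, and require $\eta\le\delta\beta^4/N^2$. Choose an integer $Q$ with $R\sqrt{R/Q}\le\delta\beta^4/N^2$. Below, $o(1)$ denotes $k^{-1/2}$ times a constant depending only on $c,R,Q$.

If $0\le F\le1$ and $E_1,\dots,E_k$ are independent events of probability at least $p_0$, then Bessel's inequality for their centered indicators gives
$$\frac1k\sum_j\big|\mathbb E[F\mid E_j]-\mathbb EF\big|\le(p_0k)^{-1/2}.\tag{8}$$
We apply this to events about the $j$th coordinates of names. Note that $(u,j)$ is uniform and determines $J$, and the same holds for $(u',j)$.

*Restricting the names.* Fix a base move, a set $D$, the names outside $D$, and $a\notin D$. The two ends are conditionally independent. So they both select $a$ with probability equal to a product of two selection probabilities, each with the names in $D$ drawn from $J$.

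By (8), drawing these names from $\Omega\setminus J$ instead changes each factor by $o(1)$, on average over the base move and uniform names outside $D$. Restricting the outside names to $\Omega\setminus J$ and summing over $D$ and $a$ costs a constant factor. Hence $\operatorname{agr}(h)$ is within $o(1)$ of the average of $A(h_u,h_{u'})$, computed with name set $\Omega\setminus J$.

*Passing to a common name set.* A *pool* is an array $\pi=(\pi_{a,i})_{a\in\Gamma,i\in[Q]}$ of independent names. It turns $h_u$ into the rule
$$h_u^\pi(x)=h_u\big((\pi_{a,x_a})_a\big),\qquad x\in[Q]^\Gamma.$$
Draw a common pool from $\Omega\setminus J$. Then $\mathbb E_\pi A(h_u^\pi,h_{u'}^\pi)$ is within $R/Q$ of the preceding value of $A$, since the experiments agree unless a redrawn index repeats.

Let $\mathcal L_u$ be the law of $h_u^\pi$ for a pool drawn from all of $\Omega$. There are at most $R^{Q^R}$ rules on $[Q]^\Gamma$. Apply (8) to the indicator of each one. On average over the base move, the two marginals of $(h_u^\pi,h_{u'}^\pi)$ are then within total variation $o(1)$ of $\mathcal L_u$ and $\mathcal L_{u'}$. Correcting the marginals gives, for each base move, a coupling $(H,H')$ of $\mathcal L_u$ and $\mathcal L_{u'}$ such that
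$$\operatorname{agr}(h)\le\mathbb E\,A(H,H')+R/Q+o(1).\tag{9}$$

For $H\sim\mathcal L_u$, the variable $w_a(H)$ has mean $w_a(h_u)$. Its variance is at most $R/Q$, since index vectors that differ in every slot give independent outputs. Thus
$$\mathbb E\|w(H)-w(h_u)\|_1\le R\sqrt{R/Q}.\tag{10}$$

*Following one window.* Choose a uniform base point $u_0$ and a uniform $j$. Make $N$ moves in window $j$, visiting $u_1,\dots,u_N$. Given this path, join the couplings into a Markov chain $H_0,\dots,H_N$.

Let $t-s\ge\ell$. Condition on $j$, the initial side and clocks, and the other windows. Let $e=(v,v')$ be the arc appended just after time $s$; it is uniform. Given $e$, the walk before it and the walk after it are independent, with laws depending only on $v$ and $v'$ respectively. The window at time $s$ lies in the first walk, and the window at time $t$ lies in the second.

Average $w(h_{u_s})$ over the first walk. Average $w(h_{u_t})$ over the second, after undoing that walk's shifts. Applying (7) to these two vectors gives
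$$\mathbb E\langle w(h_{u_s}),w(h_{u_t})\rangle\le\eta.$$
By (10) and Markov's inequality, the hypothesis of Theorem 5 fails with probability at most
$$N^2\big(\eta+2R\sqrt{R/Q}\big)/\beta^4\le3\delta.$$
Every step of the path is distributed as a uniform base move. So Theorem 5 and (9) give
$$\operatorname{agr}(h)\le\frac{N+1}{N}(\rho+O(\delta))+4\delta+o(1),$$
which proves the lemma. □

**Theorem 10.** *Assume the UGC. For all $c\in(0,1)$, $\delta>0$ and $K\ge1$ there is $r_1$ such that, for every fixed positive multiple $r$ of $r_1$, the following cases are NP-hard to distinguish. The input is a simple regular bipartite graph $G=(X,Y,E)$ of constant degree.*

*YES: $X\cup Y$ has a partition into groups of exactly $r$ items and $r$ customers, with at least $c|E|$ edges inside groups.*

*NO: every partition of $X\cup Y$ into groups with at most $Kr$ items has at most $(\rho(c)+\delta)|E|$ edges inside groups.*

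**Proof.** It suffices to obtain the bounds $c(1-\eta)$ and $\rho+O(\delta)$ for rational $c$ and arbitrarily small $\eta$. We may then increase $c$ slightly and rescale $\delta$. Put $K_1=4K/\delta^2$. Choose $\eta$, then $\Gamma$ and $\Delta$, then $k$, and finally $q$, as Lemmas 6, 8 and 9 require. The number of states is $O(|U|^k)$.

Let $W$ be the average of the transition matrix and its transpose. It is symmetric, stochastic and bipartite. Its entries are multiples of $1/d_0$ for a constant $d_0$, so each row has at most $d_0$ nonzero entries.

Replace each state by a cloud of $d$ vertices, where $d$ is any sufficiently large multiple of $d_0$. For an entry $w>0$ of $W$, join the two clouds by a fixed simple $wd$-regular bipartite graph with second singular value at most $\delta d/d_0$. A circulant graph with a random generating set has this property for large $d$. The two sides give $X$ and $Y$, and we set $r=dr_0$. Lemma 7 gives the YES case.

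In the NO case, take a partition of $X\cup Y$ with at most $Kr$ items per group and a fraction $\kappa$ of the edges inside groups. Give each state, independently, the group of a random vertex in its cloud. The expander mixing lemma gives
$$e(S,S')\le w|S||S'|+(\delta d/d_0)\sqrt{|S||S'|}$$
for subsets $S,S'$ of two adjacent clouds. Summing over groups and pairs of clouds shows that the resulting partition of states has expected weight at least $\kappa-\delta$.

The group of a given item state contains at most $2Kr_0$ item states in expectation. Break every group with more than $2Kr_0/\delta$ item states into singletons. By Markov's inequality this loses expected weight at most $\delta$.

Next break every group with more than $2Kr_0/\delta^2$ customer states. These groups contain at most a fraction $\delta$ of all item states, so at most $\delta$ more is lost.

All groups now have size at most $K_1r_0$. Lemmas 8 and 9 give $\kappa-3\delta\le\rho+O(\delta)$. □

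**Corollary 11.** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$, and fix $c\in(0,1)$ and $\delta>0$. For every large enough constant size bound, no polynomial-time algorithm serves $\rho(c)+\delta$ on all instances of $(P_1)$ in which $c$ can be served. The same holds for the fraction of edges kept when a graph is partitioned into parts of bounded size.*

**Proof.** Apply Theorem 10 with $K=4$. Take the largest multiple $r$ of $r_1$ for which $2r$ is at most the size bound. □

**Remark 3.** The two ends of the curve give the optimal worst-case ratios over all constant size bounds. As $c\to0$, the ratio for served demand is $\rho(c)/c\to1/2$. As $c\to1$, the ratio for unserved demand is $(1-\rho(c))/(1-c)\to2$, matching [6]. The hardness also applies when the number of catalogs is prescribed to be $|X|/r$, because the YES solution uses exactly that many.

## 7 The optimality of $\alpha_b$

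Take an instance from Lemma 6. A *card* at $v\in U$ gives each slot $a$ an arc $e=(v,v')$ and a tag $i\in[q]$. This entry has the *name* $(v',a+s(e),i)$. For a set $F$ of names, put $t(F)=|F|/(q|U|)$. This is the expected number of entries with names in $F$ on a random card.

**Lemma 12.** *Fix an integer $l\ge1$ and $T,\delta>0$. For small enough $\eta$, the following holds in the NO case for every $q$. If $t=t(F)\le T$ and $Z$ counts the entries with names in $F$ on $l$ independent cards at a common random vertex, then*
$$\frac1l\,\mathbb E\min(l,Z)\le\int_0^t\Pr[\mathrm{Poi}(ls)<l]\,ds+\delta.$$

**Proof.** Let $f_{v'}(a)$ be the fraction of tags $i$ with $(v',a,i)\in F$. Put
$$x_v(a)=\mathbb E_{e=(v,v')}f_{v'}(a+s(e)),\qquad t_v=\sum_ax_v(a).$$
Given $v$, Le Cam's inequality [17] puts $Z$ within total variation $l\sum_ax_v(a)^2$ of $\mathrm{Poi}(lt_v)$.

Write $x=x'+x''$, where $x'$ comes from the vertices $v'$ with $\sum_af_{v'}(a)>L$. Let $\phi_v$ be the fraction of arcs from $v$ to such vertices. Then $\mathbb E\phi_v\le T/L$ and $\sum_ax'_v(a)^2\le\phi_vt_v$. Applying (7) to $x''/L$ and the truncated $f/L$ gives $\mathbb E\sum_ax''_v(a)^2\le L^2\eta$. Hence
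$$\mathbb E\min\Big(1,\sum_ax_v(a)^2\Big)\le2\,\mathbb E\sqrt{\phi_vt_v}+2L^2\eta\le\frac{2T}{\sqrt L}+2L^2\eta.$$
Choose $L$ and then $\eta$ so that this is at most $\delta/l$. The integral in the lemma equals $\frac1l\mathbb E\min(l,\mathrm{Poi}(lt))$ and is concave in $t$. Since $\mathbb Et_v=t$, Jensen's inequality finishes the proof. □

**Theorem 13.** *Assume the UGC. For every integer $b\ge1$ and every $\delta>0$ there is a constant $r$ for which approximating $(P_b)$ within $\alpha_b+\delta$ is NP-hard.*

**Proof.** We may assume $\delta<1$. Put $T=\ln(1/\delta)$. Choose $\eta\le\delta$ so that Lemma 12 holds for $l=1$ and $l=b$, and then let $q$ be large.

The customers are the cards. The items are the $b$-tuples of cards at a common vertex. A customer wants every item with which it shares a name. Each name occurs in exactly $r=b\Delta(\Delta q)^{bR-1}$ entries of items, and $rq|U|=b|X|$.

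*YES case.* For each vertex $v'$ and tag $i$, form a catalog. It contains an item at $v$ if one of its cards has, in slot $\lambda(v)$, tag $i$ and a satisfied arc into $v'$. Each item lies in at most $b$ catalogs.

If a fraction $\psi$ of the arcs into $v'$ are satisfied, this catalog has between $\psi r(1-b/q)$ and $r$ items. A customer with such an entry wants all of them. The average customer therefore receives at least
$$r(1-b/q)\,\mathbb E\psi^2\ge r(1-b/q)(1-\eta)^2=r(1-O(\delta)).$$

*NO case.* Take any solution. Call a name *large* for a catalog if at least $\delta r/R$ of its items carry that name. A catalog has at most $bR^2/\delta$ large names, and at most $Rq|U|/\delta$ catalogs have any.

Call a customer or item *clean* if no two of its entries are large for the same catalog. Two given names occur in distinct entries of $O(q^{R-2})$ customers and $O(q^{bR-2})$ items. So all but a fraction $O(1/q)$ of each are clean. Here the hidden constants do not depend on $q$ or $|U|$.

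Let $rP_\omega$ be the greatest number of items carrying $\omega$ in a catalog for which $\omega$ is large, with $P_\omega=0$ if there is none. A clean customer receives at most $r(\max_\omega P_\omega+\delta)$, where the maximum is over its names. Sort the names by decreasing $P_\omega$, giving each an interval of length $1/(q|U|)$. This defines a nonincreasing function $P:[0,\infty)\to[0,1]$, extended by zero.

For each name with $P_\omega>0$, fix a catalog attaining $P_\omega$, and count the items in it that carry $\omega$. Over a set $F$ of names, a clean item is counted at most $\min(b,Z)$ times. Lemma 12 with $l=b$ therefore gives
$$\int_0^tP(s)\,ds\le\int_0^t\Pr[\mathrm{Poi}(bs)<b]\,ds+O(\delta)\qquad(t\le T).\tag{11}$$

By Lemma 12 with $l=1$, a customer has a name in $F$ with probability at most $1-e^{-t(F)}+\delta$. For $t(F)>T$ this bound is trivial. Apply it to the level sets of $P$, integrate by parts, and use (11):
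$$\mathbb E\max_\omega P_\omega\le\int_0^\infty P(t)e^{-t}\,dt+\delta\le\int_0^\infty\Pr[\mathrm{Poi}(bt)<b]\,e^{-t}\,dt+O(\delta).$$
The range $t>T$ adds at most $\int_T^\infty(t-T)e^{-t}\,dt=\delta$, because $P\le1$.

The last integral in the display is the probability that a Poisson process of rate 1 has its first arrival before an independent one of rate $b$ has its $b$th. This is $1-(b/(b+1))^b=\alpha_b$. So the average customer receives at most $r(\alpha_b+O(\delta))$. Rescaling $\delta$ completes the proof. □

Tables 1 and 2 list some values. Theorem 2 attains each of them for every constant $r$. Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, none can be improved by an amount independent of $r$.

Table 1

| $c$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $\rho(c)$ | 0.0526 | 0.1429 | 0.3333 | 0.6000 | 0.8182 | 0.9802 |

Table 2

| $b$ | 1 | 2 | 3 | 5 | 10 |
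|---|---|---|---|---|---|
| $\alpha_b$ | 0.5000 | 0.5556 | 0.5781 | 0.5981 | 0.6145 |

## References

[1] J. Kleinberg, C. Papadimitriou and P. Raghavan. Segmentation problems. *J. ACM*, 51, 263–280, 2004.

[2] Y. Dodis, V. Guruswami and S. Khanna. The 2-catalog segmentation problem. *SODA*, 1999.

[3] H. Zhou and D. Zhang. An improved approximation algorithm for the disjoint 2-catalog segmentation problem. *ISORA*, 2006.

[4] R. Saket. Quasi-random PCP and hardness of 2-catalog segmentation. *FSTTCS*, 2010.

[5] E. Lee. Partitioning a graph into small pieces with applications to path transversal. arXiv:1607.05122.

[6] A. Gupta, E. Lee, J. Li, P. Manurangsi and M. Włodarczyk. Losing treewidth by separating subsets. arXiv:1804.01366.

[7] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[8] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

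[9] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49, 616–639, 2002.

[10] R. Manokaran, J. Naor, P. Raghavendra and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *STOC*, 2008.

[11] K. C. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 59, 1175–1187, 1991.

[12] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest and M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 16, 2020.

[13] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 634–652, 1998.

[14] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1893–1901, 1992.

[15] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37, 319–357, 2007.

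[16] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[17] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, 10, 1181–1197, 1960.
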